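\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Differential Privacy of Digital Noise over Multiple Access Channel with Arbitrary Quantization Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the differential privacy (DP) of federated learning (FL) when the clients add digital noise on different quantization grids and only the output of a Gaussian multiple access channel (MAC) is observed.
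The standard analyses credit a client with the noise of the other clients only if all grids coincide.
We treat arbitrary real step sizes.
First, R\'enyi DP of every integer order is bounded by one likelihood ratio, taken at the mode of the total noise, and a converse is given.
Next, the worst case over all step sizes is determined.
For a sum capacity of $C$ nats and any integer $r$, the clients lose no more privacy in total than if they were split among $r$ separate secure sums, apart from clients holding about $e^{2C/r}$ units of noise variance.
Both the integer $r$ and the exponent $2C/r$ are optimal.
For random step sizes, privacy passes from the local level to that of a trusted curator when the entropy of the noise crosses the capacity.
The guarantees are proved for Skellam noise and then transferred to quantized gradient descent with binomial noise.
\end{abstract}

\section{Introduction}
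In federated learning (FL), a parameter server (PS) trains a model from the sum of the gradients of $n$ clients.
To obtain differential privacy (DP), each client perturbs its gradient, and the convergence rate pays for all $n$ perturbations.
One would therefore like each client to be protected by all of them.
For Gaussian noise superposed over a multiple access channel (MAC) this is automatic, and it reduces the required noise variance by a factor of $n$ \cite{seif}.

For digital noise, the same gain is known for the binomial \cite{cpsgd}, discrete Gaussian \cite{ddg} and Skellam \cite{skellam} mechanisms, and for rounded Gaussians of unequal variances \cite{rounding}.
All of these analyses place the clients on a common grid.
Over a MAC this is restrictive.
Clients with different rates use different numbers of quantization levels \cite{chang}, and any error in channel inversion rescales a grid.
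Sonee and Rini \cite{sonee} combine client-specific levels with binomial noise and optimize both under capacity and privacy constraints.
Their guarantee is local: a client is credited with its own noise only.

This leaves the question of whether digital noises on different grids add up.
The answer depends on arithmetic relations among the steps.
A mismatch of one percent can strip a client of all the noise but its own (Sec.~\ref{sec:examples}).
Some structured cases are understood.
Suitable integer combinations of wide discrete Gaussians are close to a discrete Gaussian \cite{mp,aghs}, and noise on several integer grids has been designed for large $\epsilon$ \cite{hm}.
To our knowledge, no analysis covers arbitrary steps.

\subsubsection*{Contributions}
We answer this question for all real steps.
Th.~\ref{th:mode} reduces privacy accounting to a ratio of two one-dimensional integrals.
Th.~\ref{th:stair}, the main result, shows that the worst-case privacy loss is an integer staircase in the capacity of the MAC.
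Th.~\ref{th:random} locates the threshold for random steps.
Th.~\ref{th:fl} carries the guarantees over to the quantizer and the binomial noise of \cite{sonee}.

Several tools are borrowed.
Th.~\ref{th:mode} rests on a lattice inequality of Regev and Stephens-Davidowitz \cite{rsd}, which Price \cite{price} extended to random walks.
The proof of Th.~\ref{th:stair} uses level sets of the characteristic function, as in Littlewood--Offord theory \cite{halasz,nv}.
It also uses two devices from statistical mechanics, two-sided translation \cite{pfister} and Gaussian domination \cite{fss}.
Its part (a) is analogous to the bound of Fisher information by mutual information in \cite{bo}, and its part (c) packs several sums into digits, as in \cite{jha}.
Th.~\ref{th:random} is a one-shot analogue of MAC resolvability \cite{steinberg}, with a converse of the type used in real interference alignment \cite{ria}.

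\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$, $\ln_+x=\max\{\ln x,0\}$, and $\|\cdot\|$ for the Euclidean norm.
The R\'enyi divergence of order $\alpha$ is $\Ren_\alpha$, so that $\Ren_1$ is the relative entropy.
Total variation is abbreviated TV.
The letter $c$ denotes an absolute constant that may change between occurrences.

\section{System Model and Problem Formulation}
\subsection{FL model with client-specific grids}
\label{sec:model}
At iteration $t\in[T]$, client $i$ computes a gradient $\mathbf g_i^t\in\Rbb^d$ on its dataset, with $\|\mathbf g_i^t\|\le D$.
The average of these vectors is the gradient of the loss $\bar\ell$ at the current model $\mathbf w^t$.
Given a step $s_i>0$ and a range $G\ge D$, the client forms, coordinate by coordinate,
\begin{align*}
\mathbf k_i^t&=\lfloor(\mathbf g_i^t+G)/s_i+\mathbf u_i^t\rfloor,\\
\mathbf x_i^t&=-G+s_i(\mathbf k_i^t+\mathbf n_i^t-m_ip).
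\end{align*}
The entries of $\mathbf u_i^t$ are uniform on $[0,1)$, those of $\mathbf n_i^t$ are ${\rm Bin}(m_i,p)$, and all are independent.
With $l_i$ levels and $s_i=2G/(l_i-1)$, this is the mechanism of \cite{sonee}.
We allow arbitrary public steps, and let $v_i=m_ip(1-p)$ be the noise variance measured in steps.

The observer sees
\begin{equation}\label{eq:mac}
\mathbf y^t=\sum_{i\in[n]}\mathbf x_i^t+\sigma\mathbf z^t,\qquad \mathbf z^t\sim\Ncal(0,\mathbf I_d),\quad\sigma>0.
\end{equation}
This is the view of the PS when the symbols are sent uncoded over the MAC.
A channel gain only changes the step seen at the receiver, so the privacy results cover arbitrary gains.
If the PS decodes every message, as in \cite{sonee}, only local privacy holds against the PS.
Our results then concern anyone who sees the broadcast models (Remark~\ref{rem:lcm}).

Client $i$ has $(\epsilon,\delta)$-DP if the laws $P,P'$ of $(\mathbf y^1,\ldots,\mathbf y^T)$ under any two versions of its dataset satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$.

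The PS runs projected gradient descent with the unbiased estimate $\mathbf y^t/n$ and learning rate $1/(\lambda t)$.
If $\bar\ell$ is $\lambda$-strongly convex and $\mu$-smooth with respect to its minimizer $\mathbf w^*$, then by \cite[Th.~1]{rss}
\begin{equation}\label{eq:conv}
\E\bar\ell(\mathbf w^T)-\bar\ell(\mathbf w^*)\le\frac{2\mu}{\lambda^2T}\Big(D^2+\frac{d}{n^2}\Big(V+\sum_i\frac{s_i^2}{4}\Big)\Big),
\end{equation}
where $V=\sigma^2+\sum_iv_is_i^2$.
Put
\[
\Gamma=V/\sigma^2,\qquad C=\tfrac12\ln\Gamma .
\]
Thus $C$ is the sum capacity at the power spent on artificial noise.
It is at most the sum capacity of the MAC.

\subsection{Optimization setting}
We first replace the binomial noise by Skellam noise of the same variance.
A variable $K\sim{\rm Sk}(v)$ is the difference of two independent Poisson variables of mean $v/2$.
The total noise in one coordinate is then
\[
W=\sum_{j\in[n]}s_jK_j+\sigma Z,
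\]
with independent $K_j\sim{\rm Sk}(v_j)$, $v_j>0$, and $Z\sim\Ncal(0,1)$.
Let $f$ be its density, which is positive and even, and define
\begin{equation}\label{eq:rho}
\rho(x)=\ln\frac{f(0)}{f(x)},\qquad\rho_j=\rho(s_j),\qquad\tau_j=2v_j\rho_j.
\end{equation}
Th.~\ref{th:mode} will show that client $j$ is protected as if by Gaussian noise of variance $s_j^2/(2\rho_j)$.
Hence $\tau_j$ is the ratio of its own noise to the noise that protects it.

The sum of the $\tau_j$ has a simple meaning for Gaussian artificial noise and small $\sigma$.
It is $1$ if only the total is observed, $r$ if the sums of $r$ disjoint groups are observed, and $n$ under local accounting.
We ask how large it can be for digital noise, when clients of total variance at most $M$ may be set aside:
\begin{equation}\label{eq:problem}
\mathcal P(\Gamma,M)=\sup\ \min_{\Ecal\subseteq[n]:\,\sum_{j\in\Ecal}v_j\le M}\ \sum_{j\notin\Ecal}\tau_j .
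\end{equation}
The supremum is over all $n$, $(v_j)$, $(s_j)$ and $\sigma$ with $V/\sigma^2=\Gamma$.

\subsection{Preliminaries}
The characteristic function of $W$ is $e^{-\psi}$, where
\[
\psi(\xi)=\sum_jv_j(1-\cos s_j\xi)+\sigma^2\xi^2/2 .
\]
For $t>0$, let $\av{\cdot}_t$ and $\Pr_t$ refer to the probability density on $\Rbb$ proportional to $e^{-t\psi(\xi)}$.
Fourier inversion gives
\begin{equation}\label{eq:cos}
e^{-\rho(x)}=\av{\cos x\xi}_1=\frac{\int\cos(x\xi)\,e^{-\psi(\xi)}d\xi}{\int e^{-\psi(\xi)}d\xi}.
\end{equation}

We use standard properties of $\Ren_\alpha$ \cite{veh,mironov}.
It satisfies data processing, and it is jointly quasi-convex and weakly lower semicontinuous.
Bounds on it add under adaptive composition.
For $\alpha>1$, a bound $\Ren_\alpha\le a$ implies $(a+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP.

\section{Main Results}
All proofs are given in the Appendix.

\subsection{Privacy accounting at the mode}
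Let $\rho^{(2)}$ be defined as in \eqref{eq:rho} after doubling $\sigma^2$ and every $v_j$.

\begin{theorem}\label{th:mode}
The following hold for all steps, all variances and all $x\in\Rbb$.

(a) For all integers $\alpha\ge1$ and $k$,
\begin{equation}\label{eq:mode}
\Ren_\alpha(W+x\,\|\,W)\le\alpha\rho(x),\qquad\rho(kx)\le k^2\rho(x).
\end{equation}
In particular, for $\delta\in(0,1)$, the pair $W$, $W+x$ satisfies $(\epsilon,\delta)$-DP with $\epsilon=2\rho(x)+2\sqrt{\rho(x)\ln(1/\delta)}$.

(b) Conversely, if this pair satisfies $(\epsilon,\delta)$-DP with $\delta\le e^{-C}/3$, then
\[
\epsilon^2\ge2\rho^{(2)}(x)-6\delta e^{C}.
\]
\end{theorem}

Both inequalities in \eqref{eq:mode} are equalities for Gaussian noise.
For small $\rho$ and $\delta$, the theorem says that \eqref{eq:cos} determines $\epsilon$ up to a doubling of the noise and a factor of order $\sqrt{\ln(1/\delta)}$.

\begin{remark}
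The proof of part (a) also covers discrete Gaussian $K_j$ of any widths.
It applies without change to vector steps, as at a multi-antenna receiver.
The bound has no correction term involving the dimension or the $\ell_1$-sensitivity, as the common-grid bounds of \cite{ddg,skellam} do.
\end{remark}

\subsection{Solution of the optimization problem}
\begin{theorem}\label{th:stair}
(a) For all steps and variances,
\[
\sum_{j\in[n]}v_j(1-e^{-\rho_j})\le2C+\ln2 .
\]

(b) For all steps and variances, every integer $r\ge1$ and every $\theta\in(0,1]$, there is a set $\Ecal\subseteq[n]$ with
\begin{gather}
\sum_{j\in\Ecal}v_j\le c\,r^2\theta^{-4}\ln^3(2\Gamma/\theta)\,\Gamma^{1/r},\label{eq:mass}\\
\sum_{j\notin\Ecal}\tau_j\le(1+\theta)\,r .\label{eq:sum}
\end{gather}

(c) Fix $r\ge1$ and let $\Gamma,U\to\infty$ with $U=o(\Gamma^{1/r})$.
Suppose that the clients form $r+1$ groups, each of total variance $U$.
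Then there are steps in $[1,1+o(1)]$ and a $\sigma$ with $V/\sigma^2=\Gamma$ such that
\[
\sum_{j\notin\Ecal}\tau_j\ge r+1-o(1)\quad\text{whenever}\quad\sum_{j\in\Ecal}v_j=o(U).
\]

Consequently, for every non-integer $\gamma>1$,
\begin{equation}\label{eq:stair}
\lim_{\Gamma\to\infty}\mathcal P(\Gamma,\Gamma^{1/\gamma})=\lceil\gamma\rceil .
\end{equation}
\end{theorem}

For an interpretation, take $n\to\infty$ clients of equal variance $v$, and suppose $\Gamma\le(nv)^\gamma$ with $\gamma$ a fixed non-integer.
Whatever the steps and gains, after a vanishing fraction of the clients is removed, the average of $\rho_j$ is at most $(\lceil\gamma\rceil+o(1))/(2nv)$.
A common grid gives about $1/(2nv)$, and local accounting gives about $1/(2v)$.
At any polynomial signal-to-noise ratio, the factor-$n$ gain therefore survives up to a constant, and \eqref{eq:stair} gives that constant.

\begin{remark}
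Part (c) does not come from slack in Th.~\ref{th:mode}.
Its proof gives an explicit test, which works equally for binomial noise.
Also, part (b) cannot be made a guarantee for every client, because a single client can be exposed (Sec.~\ref{sec:examples}).
\end{remark}

\subsection{Random quantization steps}
A guarantee for every client does hold when the steps are random.
The randomness may come from fading, or the clients may draw their steps before training.
The observer knows the realized steps.

Let the steps be independent and lie in $(0,s]$, and let $s_j$ have a density bounded by $B_j/s$.
A step with no such bound is allowed, with $B_j=\infty$.
Define
\[
H=\sum_j\tfrac12\ln_+\frac{2v_j}{\pi B_j^2},\qquad\bar C=\tfrac12\ln\Big(1+\frac{s^2}{\sigma^2}\sum_jv_j\Big).
\]
For bounded $B_j$, the quantity $H$ is the entropy of $(K_1,\ldots,K_n)$ up to $O(1)$ nats per client.

\begin{theorem}\label{th:random}
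(a) Let $\beta\in(0,1)$.
With probability at least $1-\beta$ over the steps, for all $x\in\Rbb$,
\begin{equation}\label{eq:random}
1-e^{-\rho(x)}\le\Big(1+\frac{cs^2}{V}\Big)\frac{x^2}{2V}+\frac{2e^{\bar C-H}}{\beta}.
\end{equation}

(b) Fix $n$, finite $B_1,\ldots,B_n$ and $\theta\in(0,1)$.
Let $\min_jv_j\to\infty$ with $H\le(1-\theta)\bar C$.
Then, with probability tending to one, all the $K_j$ can be decoded from $W$, and $\tau_j\ge1-o(1)$ for every $j$.
\end{theorem}

The threshold is thus a sum-rate condition, as in \cite{sonee}, but it points the other way.
Decoding the clients requires staying below capacity, while pooling their noise requires exceeding it.

\subsection{Binomial privacy-preserving mechanism}
We return to the scheme of Sec.~\ref{sec:model}.
For $\theta,\delta\in(0,1)$, put
\[
\nu(v)=\frac{10}{\theta}e^{-\theta^3v/64},\quad
\Delta_i=\frac{2D}{s_i}+\sqrt{\frac{4\sqrt dD}{s_i}+\ln\frac T\delta}.
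\]
Here $\Delta_i$ is a high-probability sensitivity bound of the kind introduced in \cite{cpsgd}.

\begin{theorem}\label{th:fl}
There is a $v_0(\theta)$ such that the following holds whenever all $v_j\ge v_0(\theta)$.
Let $\rho_i$ be computed from \eqref{eq:cos} with the variances $(1-\theta)v_j$, and let $A_i=T\Delta_i^2\rho_i$.
Then client $i$ has $(\epsilon_i,\delta_i)$-DP over all $T$ iterations, with
\begin{align*}
\epsilon_i&=2A_i+2\sqrt{A_i\ln(1/\delta)},\\
\delta_i&=\delta+(1+e^{\epsilon_i})\Big(\delta+Td\sum_j\nu(v_j)\Big).
\end{align*}
\end{theorem}

The term $Td\sum_j\nu(v_j)$ is at most $\delta$ once $v_j\ge64\theta^{-3}\ln\frac{10ndT}{\theta\delta}$.
A logarithmic lower bound on $v_j$ is also assumed in \cite{sonee}.

Suppose that $\theta$ is small, that $s_i^2(d+\ln(T/\delta))\ll D^2$, and that the two error terms in \eqref{eq:random} are negligible relative to $s_i^2/(2V)$.
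Then $A_i\le(1+o(1))\,2TD^2/V$.
This is the R\'enyi parameter of a trusted curator who adds $\Ncal(0,V\mathbf I_d)$ to the exact sum.
Local accounting needs each $v_is_i^2$ to be of the order of this variance, so the privacy term in \eqref{eq:conv} falls by a factor of order $n$.

\begin{remark}\label{rem:lcm}
In \cite{sonee}, the broadcast model is computed from the exact sum.
Up to a known offset, this sum lies on the grid $(2G/Q)\Zbb$, where $Q={\rm lcm}_i(l_i-1)$.
If $\sigma=G/(Q\sqrt{2\ln(2/\beta)})$, rounding \eqref{eq:mac} to that grid returns the exact sum, except with probability $\beta$ per coordinate.
Th.~\ref{th:fl} therefore applies to the broadcast models with this $\sigma$, after $(1+e^{\epsilon_i})Td\beta$ is added to $\delta_i$.
The levels then enter $C$ through the term $\ln Q$.
\end{remark}

\section{Numerical Examples}\label{sec:examples}
The figures below are direct evaluations of formulas, not simulations.

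\emph{Coprime levels.}
Let the numbers $l_i-1$ be pairwise coprime and let the sum be exact.
It determines $\sum_ib_i/(l_i-1)$, where $b_i$ is the integer sent by client $i$.
Multiplying by $\prod_j(l_j-1)$ and reducing modulo $l_i-1$ gives $b_i$ modulo $l_i-1$.
The noise of the other clients does nothing to hide this residue.

\emph{One misaligned client.}
Let $n=10^4$, $v_j=100$ and $\sigma=0.01$.
Let $s_1=1.01$ and let all other steps equal $1$.
Then $W$ is an integer plus $0.01(K_1+Z)$.
It reveals $K_1+Z$ unless $|K_1+Z|\ge50$, which is about five standard deviations.
Client $1$ is protected by a variance of about $101$ instead of $10^6$.

\emph{Arbitrary misalignment.}
Keep $n$, $v_j$ and $\sigma$, and let an adversary choose all steps in $[0.99,1.01]$.
Then $2C+\ln2<23.8$.
By Th.~\ref{th:stair}(a), at least $90\%$ of the clients have $\rho_j\le2.4\cdot10^{-4}$.
The local value is about $5\cdot10^{-3}$.

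\emph{Random steps.}
Let $n=100$, $v_j=100$, $\sigma=0.01$, and draw the steps uniformly from $[1/2,1]$.
Then $H>138$ and $\bar C<9.3$.
For $\beta=10^{-20}$, the last term of \eqref{eq:random} is below $10^{-35}$.

\section{Conclusion}
The privacy of a sum of digital noises on arbitrary grids was studied.
It is certified by one likelihood ratio, and its worst case over the grids is an integer fixed by the capacity of the MAC.
With random steps and noise entropy sufficiently above capacity, every client obtains the protection of a trusted curator.
Two gaps remain: the logarithmic factor in \eqref{eq:mass}, and the behavior of \eqref{eq:stair} at integer $\gamma$.

\section*{Appendix}
Throughout, $I(t)=\int e^{-t\psi(\xi)}d\xi$.
We use $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, and
\begin{equation}\label{eq:sandwich}
\frac{\sigma^2\xi^2}{2}\le\psi(\xi)\le\frac{V\xi^2}{2},\quad
\sqrt{\frac{2\pi}{tV}}\le I(t)\le\sqrt{\frac{2\pi}{t\sigma^2}} .
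\end{equation}

\subsection*{A. Proof of Theorem \ref{th:mode}}
The first lemma is the inequality of \cite{rsd}, in the limiting form of \cite{price}.
We recall its short proof.

\begin{lemma}\label{lem:rsd}
For all $x,y\in\Rbb$,
\[
f(y)^2f(x)^2\le f(0)^2f(y+x)f(y-x).
\]
\end{lemma}
\begin{IEEEproof}
For a lattice $\Lcal$ in a Euclidean space, not necessarily of full rank, let $\Theta(\mathbf z)=\sum_{\mathbf a\in\Lcal}e^{-\|\mathbf a+\mathbf z\|^2/2}$.
For a coset $\kappa\in\Lcal/2\Lcal$, let $h_\kappa(\mathbf z)=\sum_{\mathbf a\in\kappa}e^{-\|\mathbf a+\mathbf z\|^2/4}$.
The map $(\mathbf a,\mathbf b)\mapsto(\mathbf a+\mathbf b,\mathbf a-\mathbf b)$ is a bijection from $\Lcal^2$ onto the pairs that are congruent modulo $2\Lcal$.
By the parallelogram law,
\[
\Theta(\mathbf y)\Theta(\mathbf x)=\sum_\kappa h_\kappa(\mathbf y+\mathbf x)h_\kappa(\mathbf y-\mathbf x).
\]
In particular $\sum_\kappa h_\kappa(\mathbf z)^2=\Theta(\mathbf z)\Theta(0)$.
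The Cauchy--Schwarz inequality now gives the claim with $\Theta$ in place of $f$.

Suppose first that the $K_j$ are discrete Gaussians, with $\Pr(K_j=k)\propto e^{-k^2/(2w_j)}$.
Then $f(y)$ is proportional to $\Theta(0,\ldots,0,y/\sigma)$ for
\[
\Lcal=\Big\{\Big(\frac{k_1}{\sqrt{w_1}},\ldots,\frac{k_n}{\sqrt{w_n}},-\frac1\sigma\sum_js_jk_j\Big):\mathbf k\in\Zbb^n\Big\},
\]
so the claim holds.
Next, replace each $K_j$ by a sum of $N$ independent discrete Gaussians with probabilities proportional to $(v_j/2N)^{k^2}$.
This is the previous case with $nN$ clients.
As $N\to\infty$, the characteristic function of that sum tends to $e^{-v_j(1-\cos u)}$, which is that of ${\rm Sk}(v_j)$.
Since $f(y)$ is the expectation of a bounded continuous function of $(K_j)$, the inequality passes to the limit.
\end{IEEEproof}

\emph{Part (a).}
Fix $y$ and let $\phi(k)=\ln f(y+kx)$.
By Lemma~\ref{lem:rsd},
\begin{equation}\label{eq:second}
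\phi(k+1)-2\phi(k)+\phi(k-1)\ge-2\rho(x).
\end{equation}
Summing twice gives, for every integer $\alpha\ge1$,
\[
\phi(\alpha)\ge\phi(0)+\alpha(\phi(1)-\phi(0))-\alpha(\alpha-1)\rho(x).
\]
For $y=0$ this reads $\rho(\alpha x)\le\alpha^2\rho(x)$, and $\rho$ is even.
For general $y$ it reads
\[
f(y+x)^\alpha f(y)^{1-\alpha}\le e^{\alpha(\alpha-1)\rho(x)}f(y+\alpha x).
\]
Integrating over $y$, with $-x$ in place of $x$, proves \eqref{eq:mode} for $\alpha\ge2$.
For $\alpha=1$, the evenness of $f$ and \eqref{eq:second} give
\[
\Ren_1(W+x\|W)=\frac12\int f(y)\ln\frac{f(y)^2}{f(y+x)f(y-x)}\,dy\le\rho(x).
\]
The DP statement follows, for $x\ne0$, on taking $\alpha=1+\lceil\sqrt{\ln(1/\delta)/\rho(x)}\rceil$.

\emph{Part (b).}
Let $f_x(y)=f(y-x)$.
The hypothesis says that $\int(f-e^\epsilon f_x)_+\le\delta$, and the same with $f$ and $f_x$ exchanged.
The symmetric expression
\[
f^2+f_x^2-2\cosh(\epsilon)ff_x=(f-e^\epsilon f_x)(f-e^{-\epsilon}f_x)
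\]
is at most $\|f\|_\infty[(f-e^\epsilon f_x)_++(f_x-e^\epsilon f)_+]$.
Hence
\[
\int f^2-\cosh(\epsilon)\int ff_x\le\delta\|f\|_\infty .
\]
The doubled noise has density $f*f$, so $\int ff_x/\int f^2=e^{-\rho^{(2)}(x)}$.
Also $\|f\|_\infty\le1/(\sigma\sqrt{2\pi})$, and $\int f^2=I(2)/(2\pi)\ge1/(2\sqrt{\pi V})$ by \eqref{eq:sandwich}.
Therefore
\[
\rho^{(2)}(x)\le\ln\cosh\epsilon-\ln(1-\delta\sqrt{2\Gamma})\le\epsilon^2/2+3\delta e^C.
\]

\subsection*{B. Proof of Theorem \ref{th:stair}}
\emph{Part (a).}
By \eqref{eq:sandwich} and then Jensen's inequality,
\begin{equation}\label{eq:energy}
\av{e^{t\psi/2}}_t=\frac{I(t/2)}{I(t)}\le\sqrt{2\Gamma},\qquad t\av{\psi}_t\le\ln(2\Gamma).
\end{equation}
By \eqref{eq:cos}, $\sum_jv_j(1-e^{-\rho_j})\le\av\psi_1$, and the claim follows.

\emph{Part (b).}
Let $\{u\}$ denote the representative of $u$ modulo $2\pi$ in $(-\pi,\pi]$.
Put
\begin{gather*}
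\zeta=\frac{\theta}{10},\qquad L=2\ln\frac{8\Gamma}{\zeta^2},\qquad\Scal=\psi^{-1}([0,L]),\\
R=\Big\lceil\big(3(r+1)\sqrt{L\Gamma}/\zeta\big)^{1/r}\Big\rceil,\qquad\eta=\frac{\zeta}{(r+1)R}.
\end{gather*}
Then $L>4$, $R\ge2$ and $\eta\le\zeta/4$.
Since $u\le2e^{u/4}$, we have $\psi\le2e^{-L/4}e^{\psi/2}$ outside $\Scal$.
So \eqref{eq:energy} gives
\begin{equation}\label{eq:tail}
\av{\psi\mathbf 1_{\Scal^c}}_1\le\zeta,\qquad{\Pr}_1(\Scal^c)\le\zeta/4 .
\end{equation}

\emph{Step 1: the exceptional set.}
Let $\eta_j=\sup_{\omega\in\Scal}|\{s_j\omega\}|$, and let $\Ecal$ consist of the $j$ with $\eta_j>\eta$.
Because $(1-\cos a)(1-\cos b)\ge0$,
\[
\psi(\xi+\omega)+\psi(\xi-\omega)\le2\psi(\xi)+2\psi(\omega).
\]
Take $t=1/L$ and $\omega\in\Scal$.
The inequality of arithmetic and geometric means gives
\[
e^{-t\psi(\xi+\omega)}+e^{-t\psi(\xi-\omega)}\ge2e^{-1}e^{-t\psi(\xi)}.
\]
Integrate this over the set $A$ of all $\xi$ with $|\{s_j\xi\}|<|\{s_j\omega\}|/2$.
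Both $A+\omega$ and $A-\omega$ lie in $A^c$.
Hence $\Pr_t(A^c)\ge\Pr_t(A)/e$, and so $\Pr_t(A^c)\ge1/4$.
On $A^c$ we have $1-\cos s_j\xi\ge\{s_j\omega\}^2/(2\pi^2)$.
Taking the supremum over $\omega$ yields $\av{1-\cos s_j\xi}_t\ge\eta_j^2/80$.
By \eqref{eq:energy},
\[
\eta^2\sum_{j\in\Ecal}v_j\le80\av\psi_t\le80L\ln(2\Gamma).
\]
Since $R^2\le cL\zeta^{-2}\Gamma^{1/r}$, this proves \eqref{eq:mass}.

\emph{Step 2: the remaining phases have approximate rank at most $r$.}
Define $X(\xi)=(\sqrt{v_j}\{s_j\xi\})_{j\notin\Ecal}$.
We claim that some subspace of dimension at most $r$ is within distance $\zeta$ of $X(\xi)$ for all $\xi\in\Scal$.

Otherwise we can choose $\xi_0,\ldots,\xi_r\in\Scal$ in turn, so that each $X(\xi_k)$ is at distance more than $\zeta$ from the span of its predecessors.
Let $\mathbf a$ be a nonzero integer vector with $|a_k|<R$, and let $\omega=\sum_ka_k\xi_k$.
Considering the last nonzero $a_k$ shows that $\|\sum_ka_kX(\xi_k)\|>\zeta$.
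For $j\notin\Ecal$ we have $|\sum_ka_k\{s_j\xi_k\}|\le(r+1)R\eta<\pi$, so this sum equals $\{s_j\omega\}$.
Therefore
\[
\frac{V\omega^2}{2}\ge\psi(\omega)\ge\frac2{\pi^2}\Big\|\sum_ka_kX(\xi_k)\Big\|^2>\frac{2\zeta^2}{\pi^2}.
\]
It follows that the $R^{r+1}$ numbers $\sum_ka_k\xi_k$ with $0\le a_k<R$ are more than $2\zeta/(\pi\sqrt V)$ apart.
By \eqref{eq:sandwich}, $|\xi_k|\le\sqrt{2L}/\sigma$, so these numbers lie in an interval of length $(R-1)(r+1)\sqrt{2L}/\sigma$.
Thus
\[
R^r\le\frac{R^{r+1}-1}{R-1}\le\frac{\pi(r+1)\sqrt{L\Gamma}}{\sqrt2\,\zeta},
\]
which contradicts the choice of $R$.
Let $\Pi$ be the orthogonal projection onto the subspace just obtained.

\emph{Step 3: each direction contributes at most one.}
For $\mathbf b\in\Rbb^n$ and $h\in\Rbb$, let $F(h)$ be the integral $I(1)$ with each $\cos s_j\xi$ replaced by $\cos(s_j\xi+hb_j/\sqrt{v_j})$.
Writing the integrand as a characteristic function and integrating over $\xi$ gives
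\[
F(h)=\frac{\sqrt{2\pi}}{\sigma}\E\Big[e^{\mathrm ih\sum_jb_jK_j/\sqrt{v_j}}\,e^{-(\sum_js_jK_j)^2/(2\sigma^2)}\Big].
\]
Hence $F(h)\le F(0)$, and so $F''(0)\le0$.
Differentiating the original integral, this says
\begin{equation}\label{eq:ir}
\Big\langle\Big(\sum_jb_j\sqrt{v_j}\sin s_j\xi\Big)^2\Big\rangle_1\le\sum_jb_j^2\av{\cos s_j\xi}_1\le\|\mathbf b\|^2.
\end{equation}
Let $Y(\xi)=(\sqrt{v_j}\sin s_j\xi)_{j\notin\Ecal}$.
Applying \eqref{eq:ir} to an orthonormal basis of the range of $\Pi$ gives $\av{\|\Pi Y\|^2}_1\le r$.

\emph{Step 4: summation.}
On $\Scal$ we have $\|X-Y\|\le\eta^2\|X\|/6$ and $\|X\|\le\|\Pi X\|+\zeta$.
Hence $(1-\eta^2/6)\|X\|\le\|\Pi Y\|+\zeta$ there, and
\[
\av{\|X\|^2\mathbf 1_\Scal}_1\le\frac{(\sqrt r+\zeta)^2}{(1-\eta^2/6)^2}\le(1+3\zeta)r .
\]
Let $e_j=1-e^{-\rho_j}=\av{1-\cos s_j\xi}_1$.
By \eqref{eq:tail},
\[
\sum_{j\notin\Ecal}2v_je_j\le\av{\|X\|^2\mathbf 1_\Scal}_1+2\av{\psi\mathbf 1_{\Scal^c}}_1\le(1+5\zeta)r .
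\]
For $j\notin\Ecal$ we also have $e_j\le\eta^2/2+2\Pr_1(\Scal^c)\le\zeta$, so $\rho_j\le e_j/(1-\zeta)$.
Since $(1+5\zeta)/(1-\zeta)\le1+\theta$, this proves \eqref{eq:sum}.

\emph{Part (c).}
We need one observation, which is used again in the next proof.

\begin{lemma}\label{lem:test}
Consider a sequence of systems and integers $k$.
Suppose that some statistic converges in law to $\Ncal(0,1)$ when applied to $W$, and to $\Ncal(1,1)$ when applied to $W+ks_j$.
Then $\liminf k^2\rho_j\ge1/2$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:mode}, $k^2\rho_j\ge\Ren_1(W+ks_j\|W)$.
Now apply data processing and lower semicontinuity.
\end{IEEEproof}

Number the groups $0,\ldots,r$.
Let $t=(\Gamma/U^r)^{1/(2r+2)}$, which tends to infinity, and let $b=\lceil t\sqrt U\rceil$.
Give group $0$ the step $1$, and group $g\ge1$ the step $1+b^{-g}$.
Choose $\sigma$ so that $V/\sigma^2=\Gamma$.
Then $\sigma^2=O(U/\Gamma)$ and $b^r\sigma=O(\sqrt U/t)$.

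Let $S_g$ be the sum of the $K_j$ in group $g$, and put $S_r'=S_r+b^r\sigma Z$.
Then
\[
W=\sum_{g=0}^rS_g+\sum_{g=1}^{r-1}b^{-g}S_g+b^{-r}S_r' .
\]
With probability tending to one, $|S_r'|$ and all $|S_g|$ are less than $b/4$.
In that case, repeatedly rounding, subtracting and multiplying by $b$ recovers $\sum_gS_g$, then $S_1,\ldots,S_{r-1}$, and finally $S_r'$.
Thus every $S_g$, including $S_0$, is recovered up to an error that is $o(\sqrt U)$ in probability.

A shift by $k=\lfloor\sqrt U\rfloor$ steps of a client in group $g$ replaces $S_g$ by $S_g+k$, and the same decoder still succeeds.
Since $S_g/\sqrt U$ tends in law to $\Ncal(0,1)$, Lemma~\ref{lem:test} gives $\rho_j\ge(1-o(1))/(2U)$.
This is uniform in $j$, as there are only $r+1$ distinct steps.
Summing $\tau_j\ge(1-o(1))v_j/U$ over $j\notin\Ecal$ proves part (c).

\emph{The limit \eqref{eq:stair}.}
For the upper bound, apply (b) with $r=\lceil\gamma\rceil$.
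The right side of \eqref{eq:mass} is $o(\Gamma^{1/\gamma})$ for each fixed $\theta$.
For the lower bound, apply (c) with $r=\lfloor\gamma\rfloor$ and $U=\Gamma^a$, where $1/\gamma<a<1/r$.

\subsection*{C. Proof of Theorem \ref{th:random}}
\emph{Part (a).}
We split $\av{1-\cos x\xi}_1$ at $|\xi|=\pi/s$.
For $|\xi|\le\pi/s$,
\[
\psi(\xi)\ge V\xi^2/2-Vs^2\xi^4/24\ge V\xi^2/12 .
\]
Using $e^u\le1+ue^u$, we obtain
\[
e^{-\psi(\xi)}\le e^{-V\xi^2/2}+\frac{Vs^2\xi^4}{24}e^{-V\xi^2/12}.
\]
Multiply by $x^2\xi^2/2$, integrate, and divide by $I(1)\ge\sqrt{2\pi/V}$.
This gives the first term of \eqref{eq:random}.

For $|\xi|>\pi/s$, the interval $[0,s|\xi|]$ is covered by at most $2s|\xi|/\pi$ half-periods of the cosine.
Averaging over $s_j$ therefore gives
\[
\E e^{-v_j(1-\cos s_j\xi)}\le\frac{2B_j}{\pi}\int_0^\pi e^{-2v_ju^2/\pi^2}du\le B_j\sqrt{\frac{\pi}{2v_j}} .
\]
The left side is also at most $1$.
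By independence, $\E e^{-\psi(\xi)}\le e^{-H}e^{-\sigma^2\xi^2/2}$.
For every realization of the steps, $I(1)\ge e^{-\bar C}\sqrt{2\pi}/\sigma$.
Hence $\E\Pr_1(|\xi|>\pi/s)\le e^{\bar C-H}$.
Markov's inequality and $1-\cos x\xi\le2$ give the second term, on an event that does not depend on $x$.

\emph{Part (b).}
Let $t=\bar C$, which tends to infinity, and assume that $v_1$ is the largest variance.
For a nonzero $\mathbf k\in\Zbb^n$, condition on all steps except one with the largest $|k_j|$.
This gives
\[
\Pr\Big(\Big|\sum_js_jk_j\Big|\le2t\sigma\Big)\le\frac{4t\sigma\max_jB_j}{s\max\{1,|k_1|\}} .
\]
Sum over all nonzero $\mathbf k$ with $|k_j|\le2t\sqrt{v_j}$.
Since $\sigma/s=O(\sqrt{v_1}e^{-\bar C})$ and $\prod_j\sqrt{v_j}=O(e^H)$, the total is
\[
O\big(t^n\ln(tv_1)\,e^{H-\bar C}\big)=o(1).
\]
So, with probability tending to one, the points $\sum_js_jk_j$ with $|k_j|\le t\sqrt{v_j}$ are more than $2t\sigma$ apart.
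For such steps, Chebyshev's inequality shows that nearest-point decoding recovers $(K_1,\ldots,K_n)$ with probability tending to one.
The same holds after one $K_j$ is increased by $\lfloor\sqrt{v_j}\rfloor$.
Lemma~\ref{lem:test} then gives $\tau_j\ge1-o(1)$.

\subsection*{D. Proof of Theorem \ref{th:fl}}
The link to Skellam noise is that a binomial variable nearly contains a Skellam variable of almost the same variance.

\begin{lemma}\label{lem:bin}
Let $\theta\in(0,1)$ and $v=mp(1-p)\ge v_0(\theta)$.
Then ${\rm Bin}(m,p)$ is within TV distance $\nu(v)$ of the law of $K+J$, where $K\sim{\rm Sk}((1-\theta)v)$ and $J$ is an independent integer variable.
\end{lemma}
\begin{IEEEproof}
Let $w=(1-\theta)v$ and $a_0=\theta/4$.
Expand the quotient of the two moment generating functions as
\[
\Phi(z)=(1-p+pe^z)^me^{-w(\cosh z-1)}=\sum_{k\in\Zbb}g_ke^{kz}.
\]
The $g_k$ are real and absolutely summable, and their sum is $1$.
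Their convolution with ${\rm Sk}(w)$ is exactly ${\rm Bin}(m,p)$.
We bound the mass of their negative part.

On the square $|{\rm Re}\,z|,|{\rm Im}\,z|\le1$, the real part of $1-p+pe^z$ is at least $e^{-1}\cos1$.
So $\Lambda=\ln\Phi$ is analytic there, and direct differentiation gives $|\Lambda'''|\le cv$.
For real $|a|\le a_0$, put $p_a=pe^a/(1-p+pe^a)$.
Then
\begin{align*}
\Lambda''(a)&=mp_a(1-p_a)-w\cosh a\\
&\ge ve^{-|a|}-w\cosh a\ge\theta v/2 .
\end{align*}
Moreover,
\begin{align}
\frac{|\Phi(a+\mathrm iu)|}{\Phi(a)}
&=\frac{\big(1-2p_a(1-p_a)(1-\cos u)\big)^{m/2}}{e^{-w\cosh(a)(1-\cos u)}}\nonumber\\
&\le e^{-\Lambda''(a)(1-\cos u)},\label{eq:mod}
\end{align}
and Fourier inversion gives
\begin{equation}\label{eq:inv}
g_k=\frac{e^{\Lambda(a)-ak}}{2\pi}\int_{-\pi}^\pi\frac{\Phi(a+\mathrm iu)}{\Phi(a)}e^{-\mathrm iku}du .
\end{equation}

If $\Lambda'(-a_0)\le k\le\Lambda'(a_0)$, choose $a$ with $\Lambda'(a)=k$ and substitute $u=y/\sqrt{\Lambda''(a)}$.
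For $|u|\le1$, the integrand equals $\exp(-y^2/2+O(\theta^{-3/2}v^{-1/2}|y|^3))$.
By \eqref{eq:mod}, its modulus is everywhere at most $e^{-2y^2/\pi^2}$.
The integral over $y$ therefore tends to $\sqrt{2\pi}$ as $v\to\infty$, uniformly in $m$, $p$ and $k$.
So $g_k>0$ in this range once $v\ge v_0(\theta)$.

If $k>\Lambda'(a_0)$, take $a=a_0$ in \eqref{eq:inv} to get $|g_k|\le e^{\Lambda(a_0)-a_0k}$.
We have
\[
a_0\Lambda'(a_0)-\Lambda(a_0)=\int_0^{a_0}a\Lambda''(a)\,da\ge\theta^3v/64
\]
and $1/(1-e^{-a_0})\le5/\theta$.
These terms therefore sum to at most $\nu(v)/2$.
The range $k<\Lambda'(-a_0)$ is treated in the same way.

The negative part of $(g_k)$ thus has mass at most $\nu(v)$.
Let the law of $J$ be the normalized positive part.
It differs from $(g_k)$ by at most $2\nu(v)$ in $\ell_1$, and convolution with ${\rm Sk}(w)$ does not increase this distance.
\end{IEEEproof}

Now fix two datasets for client $i$, an iteration, and the previous outputs.
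Let $\mathbf g,\mathbf g'$ be the two gradients, and let $\mathbf b=|\mathbf g-\mathbf g'|/s_i$ coordinatewise, so that $\|\mathbf b\|\le2D/s_i$.
Quantize both with the same $\mathbf u_i^t$, obtaining $\mathbf k,\mathbf k'$.
In coordinate $\ell$, these differ in absolute value by $\lfloor b_\ell\rfloor$ plus a Bernoulli variable of mean at most $b_\ell$.
The sum $N$ of these independent Bernoulli variables satisfies $\E e^N\le e^{2\|\mathbf b\|_1}\le e^{4\sqrt dD/s_i}$.
Hence
\[
\|\mathbf k-\mathbf k'\|\le\|\mathbf b\|+\sqrt N\le\Delta_i
\]
except with probability $\delta/T$.

Modify the iteration in two ways.
Condition the pair $(\mathbf k,\mathbf k')$ on this event, and replace every binomial variable as in Lemma~\ref{lem:bin}.
Each of the two output laws changes by at most $\delta/T+d\sum_j\nu(v_j)$ in TV.

The modified outputs are $s_i\mathbf k+\mathbf W$ and $s_i\mathbf k'+\mathbf W$, plus an independent vector whose law is the same in both cases.
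Here $\mathbf W$ consists of $d$ independent copies of $W$ with variances $(1-\theta)v_j$.
By Th.~\ref{th:mode}(a), quasi-convexity and data processing, their divergence of integer order $\alpha$ is at most $\alpha\Delta_i^2\rho_i$.

Composition over the $T$ iterations gives the bound $\alpha A_i$.
Taking $\alpha=1+\lceil\sqrt{\ln(1/\delta)/A_i}\rceil$ shows that the two modified processes satisfy $(\epsilon_i,\delta)$-DP.
Each true process is within TV distance $\delta+Td\sum_j\nu(v_j)$ of its modification, which gives the stated $\delta_i$.

\end{document}
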